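# Averaging over Unpopular Keys with Local Differential Privacy: The Exact Limiting Error With and Without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**—When a key is too rare to be estimated under local differential privacy (LDP), the key-value protocol PrivKVM\* reports an average over all such keys. We determine how accurately such averages can be estimated. We consider $d$ keys of frequency at most $1/d$, privacy budget $\epsilon\le1$, and $n$ independent users who each hold at most one of these keys. Let $n\epsilon^2=d^{2-\gamma}$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, and let $K=\lfloor1/\gamma\rfloor$. For any fixed continuous per-key statistic on a convex body, the minimax error of its average converges to a best polynomial approximation error. The degree is $K$ for one-round private-coin protocols. It is $K+1$ with public coins, and remains $K+1$ under arbitrary interaction. For the average of the key means, with frequencies in $[a/d,1/d]$, the two limits are $1/T_K(\frac{1+a}{1-a})$ and $1/T_{K+1}(\frac{1+a}{1-a})$, where $T_K$ is the Chebyshev polynomial. In this setting, all rounds of interaction together are worth exactly one optimally tuned virtual iteration.

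**Index Terms**—Key-value data, local differential privacy, additive functionals, interaction, polynomial approximation.

## 1 Introduction

LDP protocols for key-value data estimate the frequency of each key and the mean of its values [1], [2], [3]. In a large key domain, most keys are too rare for this. The protocol PrivKVM\* of Ye *et al.* [1] therefore averages the estimated means of all unpopular keys (Line 23 of its Algorithm 5). This average is a useful statistic in its own right. An example is the average rating of the products in the long tail of a catalogue, with each product counted once.

A key mean is a ratio, so averaging noisy estimates does not remove their bias. PrivKVM [2] and PrivKVM\* reduce bias by iterating. A *real* iteration returns to the users, whereas a *virtual* iteration is computed by the collector alone. This suggests two questions. How accurately can an average over keys be estimated when no single key can be? And how much do real iterations add to virtual ones?

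We answer both for $d\to\infty$ keys of frequency at most $1/d$, with $\epsilon\le1$ and $n$ independent users who hold at most one pair each. Our contributions are as follows.

- **A threshold for every degree.** Consistent estimation of the average of a fixed polynomial of degree $K\ge2$ becomes possible at $n\epsilon^2\approx d^{2-1/K}$ with private coins, and at $n\epsilon^2\approx d^{2-1/(K-1)}$ with public coins. Interaction does not lower the second exponent. The lower bounds are tight for public-coin and sequentially interactive protocols. They are within a factor $\log d$ for private-coin protocols and $\log^3d$ for fully interactive ones.
- **The exact error between thresholds.** For every fixed continuous statistic on a convex body, the limiting minimax error equals the best approximation error of the affordable degree.
- **The value of real iterations.** For the average of the key means, with frequencies in $[a/d,1/d]$, the optimal polynomial of degree $K$ is produced by $K$ virtual iterations with Chebyshev step sizes. When $n\epsilon^2$ is a power of $d$ between $d$ and $d^2$ other than a threshold, interaction affords exactly one more iteration than private coins do.

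Section 2 reviews related work. Section 3 defines the problem and states the results. Section 4 presents the protocol, and Section 5 analyzes its privacy and accuracy. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

Work on key-value data under LDP [1], [2], [3], [4] concentrates on the errors of individual keys. We know of no optimality result for the average of the key means.

Averages over keys are additive functionals. Butucea and Issartel [5] study power sums under LDP, and Butucea *et al.* [6] show that interaction helps for the quadratic functional. Uniformity testing at constant distance takes $\Theta(d^{3/2}/\epsilon^2)$ users with private coins, and $\Theta(d/\epsilon^2)$ with public coins or sequential interaction [7], [8], [9]. These are our thresholds for $K=2$.

The closest work is by Issartel [10], who proves two general lower bounds for additive functionals and obtains the polynomial rates for entropy and power sums. The first bound uses moment matching, with degree at least logarithmic in the number of perturbed keys. The second is a two-point bound. In our setting both tend to zero once $n\epsilon^2\gg d$. We show that the error for the average mean stays bounded away from zero until $n\epsilon^2=d^{2-o(1)}$, and we identify its limit.

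We use several known ideas.

- The duality between polynomial approximation and moment matching comes from non-private functional estimation [11], [12].
- Our estimator combines a random-sign report, as in [13], with the product-of-signs sketch for join sizes [14].
- Hiding a prior in the low-information directions of a private-coin protocol follows [15].
- Simulating local protocols by rejection sampling follows [16], [17], and correcting a running estimate when it is found inaccurate resembles [18].
- The posterior martingale in Lemma 6.3 is that of the Kalman filter and of stochastic localization [19].

## 3 Preliminaries and Problem Definition

### 3.1 Local Differential Privacy

A protocol has finitely many steps. At each step the transcript so far determines a user, who sends a message from a finite set. Its law depends on her input and on the transcript. Private memory adds nothing, since it can be resampled given these two.

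**Definition 1.** A protocol satisfies $\epsilon$-LDP if, for each value of any public randomness, changing one user's input changes the probability of every transcript by a factor of at most $e^\epsilon$.

We consider four increasing classes of protocols.

- **priv:** each user applies her own fixed randomizer once.
- **pub:** the randomizers may depend on public randomness.
- **seq:** they may also depend on earlier messages, but each user speaks at most once.
- **full:** there is no further restriction.

PCKV [3] belongs to priv, as does PrivKVM when all iterations after the first are virtual. PrivKVM\*, and PrivKVM with real iterations, belong to full.

### 3.2 Problem Definition

There are $d$ keys, and values lie in a fixed alphabet $[L]$. Let $\Delta=\{u\in\mathbb R^L:u\ge0,\ \sum_lu_l\le1\}$, and let $\theta=(\theta_1,\dots,\theta_d)\in\Delta^d$. Each of $n$ users independently holds the pair $x=\langle k,l\rangle$ with probability $\theta_x/d$. With the remaining probability she holds none of these keys, which we write as $\perp$. The alphabet may be the set of rounded values in the multi-bucket query of [1]. In that case the expected count and the mean of each bucket are functions of $\theta_k$.

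Fix a compact convex set $\Omega\subseteq\Delta$ with nonempty interior, and a continuous function $F:\Omega\to\mathbb R$. Define

$$\bar F(\theta)=\frac1d\sum_{k=1}^dF(\theta_k),\qquad R^{\mathcal C}=\inf\ \sup_{\theta\in\Omega^d}\mathbb E\,|\hat F-\bar F(\theta)|,\qquad E_K=\min_{\deg P\le K}\ \max_\Omega|F-P|.$$

The infimum is over $\epsilon$-LDP protocols of class $\mathcal C$ and estimators $\hat F$. Throughout,

$$N=n\epsilon^2,\qquad\rho=N/d^2.$$

The letter $C$ denotes constants that do not depend on $d$, $n$, $\epsilon$ or the protocol.

### 3.3 Main Results

**Theorem 3.1.** Fix $L,\Omega,F$ and $K\ge2$. Let $d\to\infty$, where $n$ and $\epsilon\in(0,1]$ may depend on $d$.

1. If $N\to\infty$, then $\limsup R^{\rm priv}\le E_1$.
2. If $N/d^{2-1/K}\to\infty$, then $\limsup R^{\rm priv}\le E_K$.
3. If $N/d^{2-1/(K-1)}\to\infty$, then $\limsup R^{\rm pub}\le E_K$.
4. If $N\log d/d^{2-1/K}\to0$, then $\liminf R^{\rm priv}\ge E_{K-1}$.
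5. If $N/d^{2-1/(K-1)}\to0$, then $\liminf R^{\rm seq}\ge E_{K-1}$.
6. If $N\log^3d/d^{2-1/(K-1)}\to0$, then $\liminf R^{\rm full}\ge E_{K-1}$.

A polynomial of degree exactly $K$ has $E_K=0<E_{K-1}$, so the theorem locates its threshold for consistency. Applying the theorem at consecutive degrees gives the following.

**Corollary 3.2.** Let $N=d^{2-\gamma}$, where $0<\gamma<1$ and $1/\gamma$ is not an integer, and let $K=\lfloor1/\gamma\rfloor$. Then

$$R^{\rm priv}\to E_K,\qquad R^{\rm pub},\ R^{\rm seq},\ R^{\rm full}\to E_{K+1}.$$

Now let values lie in $[-1,1]$, and let key $k$ have frequency $f_k$ and mean $\Psi_k$. Unbiased rounding to $\pm1$ preserves both, and $\pm1$-valued data are a special case. Hence this is the case $L=2$.

**Theorem 3.3.** Fix $0<a<1$. For the average mean $\frac1d\sum_k\Psi_k$ under the constraint $a\le df_k\le1$,

$$E_K=1\Big/T_K\Big(\frac{1+a}{1-a}\Big),$$

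where $T_K$ is the Chebyshev polynomial of the first kind.

In particular, no protocol estimates the average mean consistently when $N\le d^{2-\gamma}$ for a fixed $\gamma>0$. Table 1 lists the first limits.

**TABLE 1.** Limiting minimax error of the average mean for $a=1/2$

| Fixed exponent $\log_dN$ | priv | pub, seq, full |
|---|---|---|
| in $(0,1)$ | 1/3 | 1/3 |
| in $(1,3/2)$ | 1/3 | 1/17 |
| in $(3/2,5/3)$ | 1/17 | 1/99 |
| in $(5/3,7/4)$ | 1/99 | 1/577 |

The results also hold if users may have up to $\ell$ pairs, for a fixed known $\ell$ and the same marginal probabilities. The lower bounds apply to this larger model. For the upper bounds, padding and sampling [3] merely replaces $\theta$ by $\theta/\ell$.

## 4 A One-Round Protocol

### 4.1 Key Idea

Without noise, the iteration in [1, Theorem 5.1] is

$$\Psi^{(c)}=\Psi^{(c-1)}+\big(f_k\Psi_k-f_k\Psi^{(c-1)}\big).\tag{1}$$

Started at zero, it yields after $c$ steps a polynomial of degree $c$ in the linear statistics $f_k$ and $f_k\Psi_k$. This remains true if each correction is multiplied by a step size. Unlike a ratio, a polynomial has an unbiased estimator, so its noise averages out over the keys. We therefore replace $F$ by a polynomial and estimate the average of each monomial.

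### 4.2 Sign Perturbation Primitive

Let $\kappa=\tanh(\epsilon/2)$. On input $w\in\{0,\pm e_1,\dots,\pm e_J\}\subset\mathbb R^J$, the user reports $Z\in\{\pm1\}^J$ with

$$\Pr[Z=z]=2^{-J}(1+\kappa\langle w,z\rangle).\tag{2}$$

Thus $\mathbb EZ=\kappa w$ and $\mathbb EZZ^\top=I$.

### 4.3 Overall Algorithm

Algorithm 1 estimates $\bar M=\frac1d\sum_k\prod_{t=1}^j\theta_{k,l_t}$ from $j$ groups of $n_0$ users. Write $V=d^2/(\kappa^2n_0)$.

**Algorithm 1** Estimation of one monomial

1. Choose a partition $B_1,\dots,B_J$ of the keys and sign vectors $\sigma^1,\dots,\sigma^j\in\{\pm1\}^d$.
   - If $j=1$, use one block and all signs $+1$.
   - If $j\ge2$ and coins are private, use singleton blocks and all signs $+1$.
   - If $j\ge2$ and coins are public, use $\lceil d/h\rceil$ blocks of size at most $h=\lceil V\rceil$. Draw $\sigma^1,\dots,\sigma^{j-1}$ independently and uniformly, and let $\sigma^j$ be their coordinatewise product.
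2. A user of group $t$ who holds $\langle k,l_t\rangle$ with $k\in B_\beta$ applies (2) to $\sigma^t_ke_\beta$. Every other user of that group applies (2) to $0$.
3. The collector computes $Y^t$, the sum of the reports of group $t$ multiplied by $d/(\kappa n_0)$.
4. The collector returns $\hat M=\frac1d\sum_\beta\prod_tY^t_\beta$.

The overall protocol takes a best approximation $P$ of degree at most $K$. It runs Algorithm 1 on disjoint users for each nonconstant monomial of $P$, and combines the results with the coefficients of $P$. There are constantly many groups, so $V\le C/\rho$.

## 5 Privacy and Accuracy Analysis

Each user reports once through (2), and $(1+\kappa)/(1-\kappa)=e^\epsilon$. The protocol therefore satisfies $\epsilon$-LDP. The next theorem gives its accuracy.

**Theorem 5.1.** The estimator $\hat M$ is unbiased. For $j=1$ its variance is at most $V/d^2$. For $j\ge2$ its variance is at most $(1+V)^j/d$ with private coins. It is at most $C(1+V)^{j-1}/d$ with public coins, provided that $V\le d$.

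*Proof.* Let $U^t_\beta=\sum_{k\in B_\beta}\sigma^t_k\theta_{k,l_t}$. Given the signs, the groups are independent, and

$$\mathbb EY^t_\beta=U^t_\beta,\qquad\mathbb EY^t_\beta Y^t_{\beta'}=(1-1/n_0)U^t_\beta U^t_{\beta'}+V\,\mathbf 1\{\beta=\beta'\}.$$

This settles $j=1$. For $j\ge2$ with public signs, $\mathbb E\prod_t\sigma^t_{k_t}$ is $1$ if $k_1=\dots=k_j$ and $0$ otherwise. So with either kind of coins,

$$\mathbb E\prod_tU^t_\beta=\sum_{k\in B_\beta}\prod_t\theta_{k,l_t}=:M_\beta\ge0,$$

and $\hat M$ is unbiased. Different blocks have independent signs. Hence a term $\beta\ne\beta'$ of $d^2\,\mathbb E\hat M^2$ equals $(1-1/n_0)^jM_\beta M_{\beta'}\le M_\beta M_{\beta'}$, and

$$\operatorname{Var}\hat M\le d^{-2}\sum_\beta\mathbb E\prod_t\big((U^t_\beta)^2+V\big).$$

With singleton blocks, each of the $d$ terms is at most $(1+V)^j$. With public coins, each $\sigma^t$ is uniform. The inequalities of Hölder and Khintchine then bound each term by $(2jh+V)^j$, and there are at most $2d/h$ terms. □

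The overall error is at most $E_K$ plus a constant times the largest standard deviation. This proves parts 1–3 of Theorem 3.1.

*Proof of Theorem 3.3.* Use the linear coordinates $\phi=df_k$ and $y=\phi\Psi_k$. Then $\Omega=\{a\le\phi\le1,\ |y|\le\phi\}$ and $F=y/\phi$. Put

$$S(\phi)=T_K\Big(\frac{1+a-2\phi}{1-a}\Big)\Big/T_K\Big(\frac{1+a}{1-a}\Big).$$

By Chebyshev's classical theorem, $S$ has the least maximum modulus on $[a,1]$ among polynomials of degree at most $K$ with value $1$ at $0$. This modulus is $1/T_K(\frac{1+a}{1-a})$.

The polynomial $P=y(1-S(\phi))/\phi$ has degree $K$ and satisfies $|F-P|\le|S(\phi)|$ on $\Omega$. Conversely, let $P$ be any polynomial of degree at most $K$. Then $1-\frac12[P(\phi,\phi)-P(\phi,-\phi)]$ has value $1$ at $0$, and on $[a,1]$ its modulus is at most $\max_\Omega|F-P|$. □

If $t_1,\dots,t_K$ are the roots of $S$, then iteration (1) with step sizes $d/t_c$ leaves the error $\Psi_k\prod_c(1-\phi/t_c)=\Psi_kS(\phi)$. So the optimal polynomial is the result of $K$ virtual iterations.

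## 6 Optimality Analysis

We now prove parts 4–6 of Theorem 3.1. We may assume that $E_{K-1}>0$. By adding users we may also assume that $N\ge1$.

### 6.1 Two Priors

For a smooth function $G$ on $\mathbb R^{dL}$, define

$$\mathcal DG=\sum_{k=1}^d\sum_{|\alpha|=K}|\partial_k^\alpha G|,$$

where $\partial^\alpha_k$ acts on the $L$ coordinates of key $k$. Fix $\zeta>0$. Constants may now depend on $\zeta$.

**Lemma 6.1.** There are $r\in(0,1)$, a compact convex set $\Omega'\subset\Omega$, and probability measures $\mu_0,\mu_1$ on $\Omega'$ with the following properties, where $\mu_s=(1-s)\mu_0+s\mu_1$.

1. If $u\in\Omega'$ and $\|u'-u\|_\infty\le r$, then $u'\in\Omega$ and $|F(u')-F(u)|\le\zeta$.
2. The measures have the same mean, and $\mu_1(F)-\mu_0(F)\ge2(E_{K-1}-\zeta)$.
3. Every smooth $G$ satisfies

$$\Big|\int G\,d\mu_1^{\otimes d}-\int G\,d\mu_0^{\otimes d}\Big|\le C\sup_{0\le s\le1}\int\mathcal DG\,d\mu_s^{\otimes d}.\tag{3}$$

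*Proof.* Take an interior point $o$ and a small $\zeta'>0$, and set $\Omega'=o+(1-\zeta')(\Omega-o)$. Property 1 holds for small $r$. By uniform continuity, the best error $E'$ of degree $K-1$ on $\Omega'$ tends to $E_{K-1}$ as $\zeta'\to0$.

The Hahn–Banach and Riesz theorems give probability measures $\nu_0,\nu_1$ on $\Omega'$ that agree on polynomials of degree less than $K$ and satisfy $\nu_1(F)-\nu_0(F)=2E'$. Taylor's formula at $o$, with integral remainder, then gives finite signed measures $\lambda_\alpha$ on $\Omega'$ such that

$$\int f\,d(\nu_1-\nu_0)=\sum_{|\alpha|=K}\int\partial^\alpha f\,d\lambda_\alpha\quad\text{for all smooth }f.$$

Let $\bar\lambda$ be $\sum_\alpha|\lambda_\alpha|$ normalized to mass one, and set $\mu_j=(1-\zeta')\nu_j+\zeta'\bar\lambda$. Property 2 holds for small $\zeta'$, and $|\lambda_\alpha|\le C\mu_s$ for all $s$. Finally,

$$\frac d{ds}\int G\,d\mu_s^{\otimes d}=(1-\zeta')\sum_{k,\alpha}\int\partial^\alpha_kG(u)\ \lambda_\alpha(du_k)\prod_{k'\ne k}\mu_s(du_{k'}),$$

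which gives (3). □

A *perturbation* maps $u\in\Omega'^d$ to a possibly random $\theta$ with $\|\theta-u\|_\infty\le r$. Given a protocol and a perturbation, let $\mathrm{TV}$ be the total variation distance between the transcripts under $u\sim\mu_0^{\otimes d}$ and under $u\sim\mu_1^{\otimes d}$. Under prior $j$ we have $\mathbb E_j|\bar F(\theta)-\mu_j(F)|\le\zeta+C/\sqrt d$. So every estimator has worst-case error at least

$$\frac12\sum_{j=0,1}\mathbb E_j|\hat F-\mu_j(F)|-\zeta-\frac C{\sqrt d}\ \ge\ (1-\mathrm{TV})(E_{K-1}-\zeta)-\zeta-\frac C{\sqrt d}.\tag{4}$$

Since $\zeta$ is arbitrary, it suffices to show that $\mathrm{TV}\to0$ uniformly over protocols.

We will use the following form of the likelihood. Fix the public randomness and a transcript prefix of positive probability. Let $\ell_i(x)$ be the product of the probabilities of user $i$'s messages when her input is $x$. Put $b_{i,x}=(\ell_i(x)/\ell_i(\perp)-1)/d$. Under $\theta$, the prefix has probability

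$$\prod_i\ell_i(\perp)\,(1+\langle b_i,\theta\rangle).\tag{5}$$

By $\epsilon$-LDP, $\|b_i\|_\infty\le2\epsilon/d$, and $1+\langle b_i,\theta\rangle\in[1/e,e]$ for $\theta\in\Delta^d$.

### 6.2 Analysis of Private-Coin Protocols

**Theorem 6.2.** Let $\tau=16(K+3)r^{-2}\rho\ln d$, and suppose that $\tau\le1$. Every private-coin protocol admits a perturbation with $\mathrm{TV}\le C\sqrt{d\tau^K}+C/d$.

*Proof.* Here $b_i$ is a function of user $i$'s report. Let $A=\sum_i\mathbb E_\perp b_ib_i^\top$, where the reports are generated from input $\perp$. Then $A_{xx}\le4\rho$. Let $\bar u$ be the common mean of the priors, and set

$$B=\tau(\tau I+A)^{-1},\qquad\theta(u)=\bar u+B(u-\bar u).$$

Diagonalizing $A$ shows that $(I-B)^2\preceq A/\tau$ and $BAB\preceq(\tau/4)I$. So each row of $I-B$ has squared norm at most $4\rho/\tau$. The diameter of $\Delta$ is at most $\sqrt2$. Hoeffding's inequality therefore gives, under every $\mu_s^{\otimes d}$,

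$$\Pr[\|\theta(u)-u\|_\infty\ge r/2]\le2dL\,e^{-r^2\tau/(16\rho)}=2L\,d^{-K-2}.\tag{6}$$

The perturbation is $\theta(u)$ if $\|\theta(u)-u\|_\infty\le r$, and $u$ otherwise.

Fix an event $\mathcal E$. Let $G(u)$ be the polynomial obtained by summing (5) over $\mathcal E$ at $\theta(u)$. If $\theta(u)\in\Delta^d$, then

$$G(u+w)=\mathbb E_{\theta(u)}\Big[\mathbf 1_{\mathcal E}\prod_i(1+\langle\beta_i,w\rangle)\Big],\qquad\beta_i=\frac{Bb_i}{1+\langle b_i,\theta(u)\rangle}.$$

The $\beta_i$ are independent and centered. Their covariances $\Sigma_i$ satisfy $\sum_i\Sigma_i\preceq eBAB\preceq\tau I$. For a symmetric tensor $S$ of order $j$,

$$\langle\nabla^jG(u),S\rangle=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{i_1,\dots,i_j\text{ distinct}}\langle S,\beta_{i_1}\otimes\dots\otimes\beta_{i_j}\rangle\Big].$$

Terms with different index sets are orthogonal. The sum thus has second moment at most $j!\,\langle S,(\sum_i\Sigma_i)^{\otimes j}S\rangle\le j!\,\tau^j\|S\|_F^2$. Hence $\|\nabla^jG(u)\|_F\le\sqrt{j!\,\tau^j}$. By Cauchy–Schwarz, $\mathcal DG(u)\le C\sqrt{d\tau^K}$.

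Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and compactly supported in $(-1,1)$. Put $\chi(u)=\prod_x\chi_0((\theta(u)-u)_x/r)$. The derivative bounds above give $\mathcal D(\chi G)\le Cd^{K+1}$ throughout $\Omega'^d$. Outside the event in (6), we have $\mathcal D(\chi G)=\mathcal DG$, and $\chi G$ is the probability of $\mathcal E$ given $u$. Applying (3) to $\chi G$ finishes the proof. □

Together with (4), this proves part 4 of Theorem 3.1.

### 6.3 Analysis of Adaptive Gaussian Queries

For interactive protocols we pass through an intermediate model. A *query algorithm* adaptively chooses a bounded number of vectors $q_t\in\mathbb R^{dL}$. It receives the answers $\langle q_t,\theta\rangle+W_t$, where the $W_t$ are independent standard normal variables. It has *energy* $\tau$ if $\sum_tq_{t,x}^2\le\tau$ for every coordinate $x$ on every run. In this subsection we condition on its internal randomness, and $\mathcal F_t$ is generated by the first $t$ answers.

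Bounding the $d$ terms of $\mathcal DG$ separately would give $d\tau^{K/2}$, which has the wrong threshold for $K\ge3$. The next inequality lets us treat all keys together, despite adaptivity.

**Lemma 6.3.** Suppose that a query algorithm makes $T$ queries to $g\sim\mathcal N(0,I)$. Then every polynomial $H$ satisfies

$$\operatorname{Var}\big(\mathbb E[H(g)\mid\mathcal F_T]\big)\le\mathbb E\,\big\|\mathbb E[\nabla H(g)\mid\mathcal F_T]\big\|^2.$$

*Proof.* Given $\mathcal F_t$, the vector $g$ has law $\mathcal N(m_t,\Sigma_t)$ with $\Sigma_t=(I+\sum_{s\le t}q_sq_s^\top)^{-1}$. The update is

$$m_t=m_{t-1}+v_tz_t,\qquad\Sigma_t=\Sigma_{t-1}-v_tv_t^\top,$$

where $v_t=\Sigma_{t-1}q_t/(1+q_t^\top\Sigma_{t-1}q_t)^{1/2}$. Given $\mathcal F_{t-1}$, both $v_t$ and $\Sigma_t$ are fixed, and $z_t$ is standard normal.

Consider the martingales $X_t=\mathbb E[H\mid\mathcal F_t]$ and $U_t=\mathbb E[\nabla H\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the variable $X_t$ is a function of $z_t$ with derivative $\langle v_t,U_t\rangle$. The one-dimensional Gaussian Poincaré inequality gives

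$$\mathbb E(X_t-X_{t-1})^2\le\mathbb E\langle v_t,U_t\rangle^2=\mathbb EU_t^\top\Sigma_{t-1}U_t-\mathbb EU_t^\top\Sigma_tU_t.$$

Since $U_t$ is a martingale and $\Sigma_{t-1}\preceq I$,

$$\mathbb EU_t^\top\Sigma_{t-1}U_t\le\mathbb EU_{t-1}^\top\Sigma_{t-1}U_{t-1}+\mathbb E\|U_t\|^2-\mathbb E\|U_{t-1}\|^2.$$

Summing over $t$ and using $\Sigma_0=I$ gives $\operatorname{Var}X_T\le\mathbb E\|U_T\|^2-\mathbb EU_T^\top\Sigma_TU_T$. □

Let $\xi\in\mathbb R^{dL}$ have independent coordinates drawn from the $K$-point Gauss–Hermite rule. They are bounded, and their first $2K-1$ moments are those of $\mathcal N(0,1)$. Fix $\eta\in(0,1]$ so that $\eta\|\xi\|_\infty\le r$ always holds. From now on the perturbation is $\theta=u+\eta\xi$.

**Theorem 6.4.** For this perturbation, the outputs of a query algorithm of energy $\tau$ under the two priors are within total variation distance $C\sqrt{d\tau^{K-1}}+Cd\tau^K$.

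*Proof.* Fix an event $\mathcal E$. Let $G(\theta)=\Pr_\theta[\mathcal E]$ and $G_\eta(u)=\mathbb EG(u+\eta g)$, where $g\sim\mathcal N(0,I)$.

**Replacing $\xi$ by $g$.** A change of measure gives

$$G(\theta+we_x)=\mathbb E_\theta\Big[\mathbf 1_{\mathcal E}\exp\Big(w\sum_tq_{t,x}W_t-\frac{w^2}2\sum_tq_{t,x}^2\Big)\Big].$$

This is an entire function of $w$, with modulus at most $e^{\tau|w|^2/2}$. Cauchy's estimate at radius $\tau^{-1/2}$ yields $|\partial_x^{2K}G|\le C\tau^K$ everywhere. Following Lindeberg, replace the coordinates of $\xi$ by those of $g$ one at a time. The Taylor terms of order below $2K$ cancel, so

$$|\mathbb EG(u+\eta\xi)-G_\eta(u)|\le Cd\tau^K.$$

By (3), it remains to show that $\mathcal DG_\eta(u)\le C\sqrt{d\tau^{K-1}}$ for each fixed $u$.

**Bounding the derivatives.** Let $\mathrm{He}_\alpha$ denote the Hermite polynomials. Gaussian integration by parts gives $\partial_k^\alpha G_\eta(u)=\eta^{-K}\mathbb E[\mathbf 1_{\mathcal E}\mathrm{He}_\alpha(g_k)]$, where the algorithm is run on $u+\eta g$. For suitable fixed signs, therefore,

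$$\mathcal DG_\eta(u)=\eta^{-K}\,\mathbb E[\mathbf 1_{\mathcal E}H(g)],\qquad H(g)=\sum_k\sum_{|\alpha|=K}\pm\mathrm{He}_\alpha(g_k).$$

Since $u$ is fixed, the algorithm in effect makes the queries $\eta q_t$ to $g$. We have $\mathbb EH=0$. Each coordinate of $\nabla H$ is a bounded combination of constantly many $\mathrm{He}_\alpha(g_k)$ with $|\alpha|=K-1$. By Lemma 6.3, it suffices to prove that

$$\mathbb E\big(\mathbb E[\mathrm{He}_\alpha(g_k)\mid\mathcal F_T]\big)^2\le C\tau^{K-1}\qquad\text{for }|\alpha|=K-1.\tag{7}$$

Let $S_k$ be the $k$-th diagonal block of $I-\Sigma_T$. The generating function of the Hermite polynomials satisfies

$$\mathbb E\big[e^{\langle w,g_k\rangle-\|w\|^2/2}\mid\mathcal F_T\big]=e^{\langle w,m_{T,k}\rangle-w^\top S_kw/2}.$$

So the conditional expectation in (7) is a fixed polynomial in $m_{T,k}$ and $S_k$. It is homogeneous of degree $K-1$ when their entries have weights $1$ and $2$, respectively.

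The entries of $S_k$ are at most $\tau$ in modulus, because $0\preceq I-\Sigma_T\preceq\sum_tq_tq_t^\top$. Moreover, $m_{T,x}=\sum_tv_{t,x}z_t$ with $\sum_tv_{t,x}^2=(I-\Sigma_T)_{xx}\le\tau$. Hence $\mathbb Ee^{wm_{T,x}}\le e^{\tau w^2/2}$ for real $w$, and $\mathbb E|m_{T,x}|^p\le C\tau^{p/2}$ for $p\le2K$. Hölder's inequality gives (7). □

### 6.4 Analysis of Interactive Protocols

The perturbation above does not depend on the protocol, so we may fix the public randomness. The next lemma transfers Theorem 6.4 to LDP protocols.

Its sequential case uses a result of Nacu and Peres [20, Theorem 2 and Proposition 21]. Let $\mathcal I\subset(0,1)$ be a closed interval, and let $f:\mathcal I\to(0,1)$ be real analytic. Then an $f(p)$-coin can be simulated exactly from independent $p$-coins, and the number of tosses has exponential tails uniformly in $p\in\mathcal I$.

**Lemma 6.5.** Let $d\ge2$, $1\le N\le d^2$ and $1\le M\le d$. For each protocol there is a query algorithm whose output is within total variation distance $C/\sqrt M$ of the transcript, for all $\theta\in\Delta^d$. Its energy is $CM\rho$ for a sequential protocol and $CM\rho\log^3d$ in general. The constants do not depend on $M$.

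*Proof.* **Step 1: reduction to coins.** Suppose that the next speaker currently has the vector $b$ in (5). Propose a message from her message law on input $\perp$, and let $b+c$ be her vector after that message. Accept the proposal with probability

$$p(\theta)=\frac{1+y(\theta)}{16},\qquad y(\theta)=\frac{\langle c,\theta\rangle}{1+\langle b,\theta\rangle}\in[e^{-2}-1,\ e^2-1],$$

and otherwise propose again. By (5), this generates the correct transcript, with 16 proposals per message in expectation. Only the acceptance coins depend on $\theta$.

**Step 2: sequential protocols.** Here $b=0$. Let $\Phi$ be the standard normal distribution function. The answer to the query $c$ is positive with probability $\Phi(\langle c,\theta\rangle)$. Applying [20] to $f=(1+\Phi^{-1})/16$ produces the acceptance coin. The expected total number of queries is at most $Cn$, and each has $\|c\|_\infty\le2\epsilon/d$. Aborting after $CMn$ queries proves the sequential case.

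**Step 3: total size of the coins.** Now consider a general protocol, and condition on a transcript prefix. If user $i$ holds $\perp$, then $b_{i,x}$ evolves as a martingale bounded by $2\epsilon/d$. Its remaining conditional variances thus have expected sum at most $4\epsilon^2/d^2$.

By (5), giving user $i$ her true input law multiplies the conditional probabilities of transcripts by at most $e^2$. Summing over users and proposals, we obtain at any time between coins

$$\mathbb E\Big[\sum_{\text{future coins}}c_x^2\ \Big|\ \text{past}\Big]\le C\rho.\tag{8}$$

Give each coin the weight $\omega=d\|c\|_2^2\le C$. Then $\mathbb E\sum\omega\le CN$. Coins with $c=0$ have known bias, and we ignore them below.

**Step 4: tracking $\theta$.** We first keep the true coins, and maintain a point $m\in\Delta^d$ by side queries. Put

$$s_0=(MN)^{-1/4},\qquad\Lambda=\sqrt{8\ln d}.$$

For the current coin, let $\hat c=c/\sqrt\omega$. Obtain $c^\circ$ from $\hat c$ by setting to zero the entries of modulus above $1/(ds_0)$. Since $\|\hat c\|_2^2=1/d$, we have $\|\hat c-c^\circ\|_1\le s_0$. Both vectors $v\in\{c^\circ,b\}$ satisfy $\|v\|_2\le2\sqrt{L/d}$ and $\|v\|_\infty\le2/(ds_0)$. Define

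$$\delta(m)=\max_{v\in\{c^\circ,b\}}|\langle v,\theta-m\rangle|\le C_0:=2\sqrt{2L}.$$

Before tossing the coin, set $\sigma^2=1/(M\omega)$ and $s^2=s_0^2+U\sigma^2$, with a fresh $U$ uniform on $[0,1]$.

- If $s\le1$, query $\Lambda v/s$ for both vectors $v$. This estimates $\langle v,\theta\rangle$ with standard deviation $s/\Lambda$. Let $m'$ be the Euclidean projection of $m$ onto the convex set of points of $\Delta^d$ that agree with both estimates to within $s$.
- If $s>1$, or if that set is empty, let $m'=m$.

The point $m'$ replaces $m$ for the next coin.

Say that the step *fails* if $s\le1$ and $\theta$ is outside that set. Since $\Pr[s\le1]\le M\omega$, a step fails with probability at most $4d^{-4}M\omega$. The expected number of failures is therefore at most $C/d$.

Let $\Gamma=\|m'-m\|_2^2/d$. Without failure, the potential $\|\theta-m\|_2^2/d\in[0,2]$ drops by at least $\Gamma$. Hence $\mathbb E\sum\Gamma\le C$. We claim that

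$$\mathbb E\sum\omega\,(\delta(m')+s_0)^4\le C/M.\tag{9}$$

Write $\delta=\delta(m)$. Always $|\delta(m')-\delta|\le2\sqrt{L\Gamma}$. Without failure, also $\delta(m')\le C_0s\le C_0(s_0+\sigma)$. Together these give, without failure,

$$\omega\,\delta(m')^4\le C\big(\omega s_0^4+\omega\min(\delta,\sigma)^4+\Gamma/M\big).$$

If $\delta\le4C_0s_0$, the middle term is at most $C\omega s_0^4$. Otherwise, the event $s\le\delta/(2C_0)$ has probability at least $\min(1,\delta^2/\sigma^2)/C$. On this event the side queries are made, and with probability at least $1/2$ the step does not fail. Then $\delta(m')\le\delta/2$, so $\Gamma\ge\delta^2/C$. Consequently,

$$\mathbb E[\Gamma\mid\text{past}]\ge\frac{\min(\delta,\sigma)^4}{C\sigma^2}=\frac{M\omega\min(\delta,\sigma)^4}C.$$

Summing over the coins proves (9), because $Ns_0^4=1/M$ and each failure contributes at most $C$.

**Step 5: replacing the coins.** Let $\psi=\Phi^{-1}\circ p$. A true coin is the sign of a $\mathcal N(\psi(\theta),1)$ variable. Using the single query $\nabla\psi(m')$, we replace its mean by

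$$\psi(m')+\langle\nabla\psi(m'),\theta-m'\rangle.$$

To bound the error, put $X=\delta(m')+s_0$ and $Q=\langle c-y(m')b,\ \theta-m'\rangle$. Since $|y(m')|\le e\sqrt\omega$, we have $|Q|\le C\sqrt\omega\,X$. Direct calculation gives

$$y(\theta)-y(m')=\frac Q{1+\langle b,\theta\rangle},\qquad\langle\nabla y(m'),\theta-m'\rangle=\frac Q{1+\langle b,m'\rangle}.$$

These differ by at most $C\sqrt\omega X^2$. The map $y\mapsto\Phi^{-1}((1+y)/16)$ has bounded first and second derivatives on the range of $y$. So the mean changes by at most $C(\sqrt\omega+\omega)X^2\le C\sqrt\omega X^2$.

By the chain rule and (9), the Kullback–Leibler divergence of the process with true coins from the process with replaced coins is at most $C/M$. Pinsker's inequality bounds their total variation distance by $C/\sqrt M$.

**Step 6: energy.** Work in the process with true coins, and charge each coin for the queries of both Steps 4 and 5. We have

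$$(\partial_x\psi(m'))^2\le C(c_x^2+\omega/d^2),\qquad\mathbb E_U\big[s^{-2}\mathbf 1\{s\le1\}\big]\le M\omega\ln(1/s_0^2).$$

So the expected charge of a coin to coordinate $x$ is at most $CM(c_x^2+\omega/d^2)\log^2d$. By (8), the expected remaining charge is always at most $\tau_0=CM\rho\log^2d$. A single coin charges at most $C\Lambda^2/(d^2s_0^4)+C\rho$, which is also at most $\tau_0$.

Applying Markov's inequality at $j$ successive stopping times shows that the total charge to $x$ exceeds $3j\tau_0$ with probability at most $2^{-j}$. Take $j=\lceil\log_2(Ld^2)\rceil$. Abort before any coordinate exceeds this bound, and also after a sufficiently large fixed number of coins. This adds at most $2/d$ to the total variation distance. □

*Proof of parts 5 and 6 of Theorem 3.1.* Fix $M$. Under the respective hypotheses, the energy $\tau$ in Lemma 6.5 satisfies $d\tau^{K-1}\to0$. Theorem 6.4 and Lemma 6.5 give $\mathrm{TV}\le C/\sqrt M+o(1)$, uniformly over protocols. In (4), let $d\to\infty$, then $M\to\infty$, and finally $\zeta\to0$. □

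## 7 Conclusion

For keys of frequency at most $1/d$, users with boundedly many pairs, and $\epsilon\le1$, the limiting minimax error of an average over keys is a step function of the exponent of $n\epsilon^2$. Its steps are best polynomial approximation errors. For exponents between 1 and 2 other than the thresholds, public randomness raises the affordable degree by one, and interaction raises it no further. For the average of the key means, a single round with public signs and Chebyshev virtual iterations is therefore asymptotically optimal at these exponents among all LDP protocols.

The results are asymptotic, and we have not evaluated the protocol on data. We leave open the error at the thresholds themselves, and whether the logarithmic factors in parts 4 and 6 of Theorem 3.1 can be removed.

## References

[1] Q. Ye, H. Hu, X. Meng, H. Zheng, K. Huang, C. Fang, and J. Shi, "PrivKVM\*: Revisiting key-value statistics estimation with local differential privacy," *IEEE Trans. Dependable and Secure Computing*, vol. 20, no. 1, pp. 17–35, 2023.

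[2] Q. Ye, H. Hu, X. Meng, and H. Zheng, "PrivKV: Key-value data collection with local differential privacy," in *S&P*, 2019.

[3] X. Gu, M. Li, Y. Cheng, L. Xiong, and Y. Cao, "PCKV: Locally differentially private correlated key-value data collection with optimized utility," in *USENIX Security*, 2020.

[4] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, and E. Shi, "Locally differentially private sparse vector aggregation," in *S&P*, 2022.

[5] C. Butucea and Y. Issartel, "Locally differentially private estimation of nonlinear functionals of discrete distributions," arXiv:2107.03940, 2021.

[6] C. Butucea, A. Rohde, and L. Steinberger, "Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional," *Annals of Statistics*, 2023.

[7] J. Acharya, C. L. Canonne, C. Freitag, Z. Sun, and H. Tyagi, "Inference under information constraints III: Local privacy constraints," arXiv:2101.07981, 2021.

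[8] K. Amin, M. Joseph, and J. Mao, "Pan-private uniformity testing," in *COLT*, 2020.

[9] T. B. Berrett and C. Butucea, "Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms," in *NeurIPS*, 2020.

[10] Y. Issartel, "Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums," arXiv:2611.25063, 2026.

[11] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 1999.

[12] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Information Theory*, 2016.

[13] R. Bassily and A. Smith, "Local, private, efficient protocols for succinct histograms," in *STOC*, 2015.

[14] A. Dobra, M. Garofalakis, J. Gehrke, and R. Rastogi, "Processing complex aggregate queries over data streams," in *SIGMOD*, 2002.

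[15] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints I: Lower bounds from chi-square contraction," *IEEE Trans. Information Theory*, 2020.

[16] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM Journal on Computing*, 2011.

[17] M. Joseph, J. Mao, S. Neel, and A. Roth, "The role of interactivity in local differential privacy," in *FOCS*, 2019.

[18] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[19] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geometric and Functional Analysis*, 2013.

[20] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Annals of Applied Probability*, vol. 15, no. 1A, pp. 93–115, 2005.
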